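\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\gs}{g^{\star}}
\newcommand{\Ds}{\Delta^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Price of Partial Coverage\\ in Offline Imitation and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model-based offline Imitation Learning (IL) and Reinforcement Learning (RL) when the offline data cover only the policy to be matched. Known guarantees either assume a calibrated uncertainty estimate, which is uninformative for general model classes, or search over all models consistent with the data. We determine what can be achieved with regression alone. Consider nonlinear dynamics with Gaussian noise, an arbitrary model class of log-size $d$, $n$ offline samples and coverage coefficient $C$. Suppose the learner reaches the class through $q$ least-squares calls, where $q$ ranges from polynomial to nearly exponential in $d$. At fixed horizon and noise level, and up to logarithms in $n$ and $d$, the minimax error due to the offline data is
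\[
d\sqrt{\frac{C}{n\log q}}\quad\text{for IL},\qquad\qquad \sqrt{\frac{Cd}{n}}+\frac{Cd^2}{n\log q}\quad\text{for RL}.
\]
The upper bounds come from an ensemble refitted to large random labels on the learner's own simulated rollouts. The lower bounds allow every convex loss. Thus regression suffices for partial coverage, but efficient learners need about $d^2$ samples where $d$ suffice statistically. We also show that bootstrapping and likelihood oracles over transition kernels do not suffice, and that partial coverage is cryptographically hard when the model is a single ReLU neuron. None of these obstacles arises under global coverage.
\end{abstract}

\section{Introduction}

An imitator that only copies demonstrated actions can drift into states where the demonstrations give no guidance. Chang, Uehara, Sreenivas, Kidambi and Sun \cite{milo} showed that a second dataset of logged transitions can correct this covariate shift. The dataset needs only \emph{partial coverage}: it must cover the expert, and may miss everything else. Their algorithm, \texttt{MILO}, fits a dynamics model and imitates inside it, paying a penalty wherever the model may be wrong. Model-based offline RL follows the same recipe \cite{mopo,morel}.

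The hard part is the penalty, and there are three approaches to it. The first assumes a \emph{calibrated} model, meaning a bound on the error at every input. Useful bounds of this kind exist for tabular, linear and kernel models \cite{milo,jin}, but not in general. For example, let the class consist of the zero function and the indicators of single inputs. Then every unseen input is one at which two equally well-fitting models differ by one. The second approach optimizes the worst case over all models that fit the data \cite{cppo,armor}. It works for every class, but the required search is not a supervised learning problem. The third approach, used in experiments, trains an ensemble by regression and penalizes disagreement. It has had no guarantee for general classes.

If the data cover \emph{every} policy, no penalty is needed: one regression followed by planning suffices \cite{rossbagnell}. We ask whether regression and planning also suffice under partial coverage, and at what statistical cost. Our contributions are as follows (see also Table~\ref{tab:main}).
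\begin{enumerate}
\item We give an algorithm for offline IL and RL under partial coverage that works with an arbitrary finite model class and uses only least-squares calls to it (Theorems~\ref{thm:il} and~\ref{thm:rl}). It needs no calibration, eluder dimension, policy class or knowledge of the behavior policy.
\item We prove matching lower bounds along the trade-off between oracle calls and error (Theorem~\ref{thm:lower}). The gap between efficient and unrestricted learners is quadratic in $d$. In IL it affects the leading term, and in RL only the second-order term.
\item We show that weaker primitives fail. Least squares with moderate labels, which includes the bootstrap, and maximum likelihood over transition kernels give no polynomial guarantee (Theorem~\ref{thm:bounded}). An efficient learner for well-specified data is not enough either (Theorem~\ref{thm:relu}).
\end{enumerate}

\begin{table}[t]
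\centering
\begin{tabular}{llcc}
\toprule
Coverage & Access to the model class & IL & RL\\
\midrule
Global & one least-squares call \cite{rossbagnell} & $\sqrt{Cd/n}$ & $\sqrt{Cd/n}$\\
Partial & unrestricted (\cite{cppo}, Theorem~\ref{thm:il}) & $\sqrt{Cd/n}$ & $\sqrt{Cd/n}$\\
\midrule
Partial & least squares, or any convex loss & $d\sqrt{C/n}$ & $\sqrt{Cd/n}+Cd^2/n$\\
Partial & least squares with moderate labels & constant & constant\\
\bottomrule
\end{tabular}
\caption{Error due to $n$ offline samples, omitting logarithms, horizon and noise level. The first two rows are upper bounds. The last two allow polynomially many calls and are tight.}
\label{tab:main}
\end{table}

\subsection{Related work}

\textbf{Imitation Learning.} The statistical benefit of knowing the dynamics is studied in \cite{raj20,raj21}. Moulin et al.\ \cite{spoil} give guarantees from expert data alone, with a number of demonstrations that grows with the complexity of a value class. We keep the setting and the min-max objective of \cite{milo}, in which demonstrations pay only for the cost class.

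\textbf{Offline RL.} The closest result is that of Uehara and Sun \cite{cppo}, who obtain the rate $\sqrt{Cd/n}$ for general model classes by constrained search. Reductions to standard oracles are known for contextual bandits with known logging probabilities \cite{wks}, and perturbed ensembles have been analyzed for neural networks in the kernel regime \cite{viper}. Liu et al.\ \cite{liu} study statistical barriers for value-based methods under partial coverage. To our knowledge, neither a reduction to regression for general model classes nor a tight computational--statistical trade-off was known. Our outer loop, in which a no-regret actor faces a pessimistic critic, follows \cite{xie,zanette,evendar}. The linear term in our RL penalty is the model gradient used by RAMBO \cite{rambo}.

\textbf{Uncertainty and oracles.} Training on perturbed labels is a familiar way to estimate uncertainty \cite{osband,hafner,wainwright}. Searching for models that agree on training inputs and disagree on test inputs is due to Goldwasser et al.\ \cite{gkkm}; see \cite{goel} for selective imitation. Kalai and Kanade \cite{kk} relate that problem to reliable learning, and our ReLU reduction follows their line of argument. The factor $\sqrt{d/\log q}$ has the same origin as the oracle bounds for the diameter of a convex body \cite{brieden}. Oracle separations for online learning and exploration appear in \cite{hk,gmr,rf}.

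\section{Setting}

We consider an episodic MDP with horizon $H$, an arbitrary measurable state space, a finite action set $\A$ with $|\A|\ge2$, and a known initial distribution. The time step is part of the state. An input $x=(s,a)$ produces an outcome and a next state
\[
y=\gs(x)+\zeta\epsilon,\qquad \epsilon\sim\mathcal N(0,I),\qquad s'=\Psi(x,y).
\]
The function $\gs$ is unknown and takes values in a Euclidean space of any dimension. The noise level $\zeta\in(0,1]$ and the map $\Psi$ are known. The choice $\Psi(x,y)=y$ gives the form of the kernelized nonlinear regulator (KNR) and Gaussian process models of \cite{milo}. The choice $\Psi(x,y)=s+y$ gives residual models.

For a policy $\pi$, a model $g$ and a cost $f$, let $d^\pi_g$ be the distribution of $x_h$ averaged over $h\in[H]$. Let $V^\pi_{g,f}=H\E_{d^\pi_g}[f]$ be the expected total cost and $Q^\pi_{g,f}$ the action-value function. Write $\|e\|_\nu^2=\E_{x\sim\nu}\|e(x)\|^2$.

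The offline data $\mathcal D_o$ are $n_o$ i.i.d.\ pairs $(x_i,y_i)$, with $x_i$ drawn from an unknown distribution $\rho$. We write $\|\cdot\|_o$ for the empirical norm on these inputs. In IL the true cost $c$ is unknown, and the learner has $n_e$ i.i.d.\ samples from $d^{\pi_e}_{\gs}$, where $\pi_e$ is an arbitrary expert policy. Let $\hat V_e(f)$ be $H$ times the mean of $f$ on these samples. In RL the cost is known and there are no demonstrations.

\textbf{Function classes.} We use a finite model class $\G$ and a finite class $\F$ of costs with values in $[0,1]$.
\begin{assum}\label{as:real}
$c\in\F$, $\gs\in\G$, and $\|g(x)\|\le1$ for all $g\in\G$ and all $x$.
\end{assum}
For instance, $\G$ may be a neural network class with finite-precision weights. We measure coverage by
\[
C^\pi=\max_{g,g'\in\G}\ \|g-g'\|^2_{d^\pi_{\gs}}\big/\|g-g'\|^2_\rho\qquad(0/0=0).
\]
This is at most the density ratio $\sup_x d^\pi_{\gs}(x)/\rho(x)$. For KNRs it is at most the relative condition number of \cite{milo}.

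\textbf{Oracles.} A \emph{convex-loss oracle} receives inputs $x_j$ and real-valued convex functions $\ell_j$. It returns some minimizer of $\sum_j\ell_j(g(x_j))$ over $g\in\G$. A \emph{least-squares oracle} is the case $\ell_j(v)=w_j\|v-y_j\|^2$, with weights $w_j\ge0$ and arbitrary labels $y_j$.

As in \cite{milo}, we treat planning inside one known model as a separate problem. A \emph{planning step} computes a best-response cost in $\F$ and evaluates $Q^\pi_{\hat g,f}$ in the fitted model $\hat g$. It involves no search over $\G$. Our oracle lower bounds allow unlimited computation between calls, and hence unlimited planning.

\section{Algorithm}

Algorithm~\ref{alg:main} fits a model $\hat g$ once and runs natural policy gradient inside it. In each round it builds a new penalty, which has to bound the model error only on average under the current policy. The inputs are a coverage level $C\ge1$, a confidence level $\delta\in(0,1)$, and an effort parameter $\gamma\in[1,d]$, where
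\begin{equation}\label{eq:par}
d=\log\frac{20|\G|}{\delta},\qquad r=\sqrt{\frac{8d}{n_o}},\qquad \kappa=\frac{\sqrt H}{\zeta},\qquad \omega=\kappa r\sqrt{24C},\qquad \Gamma=\frac{2304\,d}{\gamma}.
\end{equation}
The remaining parameters $T,\eta,m,J$ are set in Appendix~\ref{app:pen}.

\begin{algorithm}[t]
\caption{Pessimism by refitting}\label{alg:main}
\begin{algorithmic}[1]
\STATE Fit $\hat g$ to $\mathcal D_o$ by least squares. Let $\pi_1$ be uniform.
\FOR{$t=1,\dots,T$}
\STATE Probe $\G$ along rollouts of $\pi_t$ in $\hat g$, and form the penalty $b_t$ by \eqref{eq:bil} (IL) or \eqref{eq:brl} (RL).
\STATE Choose $f_t\in\arg\max_{f\in\F}\{V^{\pi_t}_{\hat g,f}-\hat V_e(f)\}$ (IL) or $f_t=c$ (RL).
\STATE $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(-\eta\,Q^{\pi_t}_{\hat g,f_t+b_t}(s,a)\big)$.
\ENDFOR
\STATE Return $\hat\pi$, which follows a uniformly drawn $\pi_t$ for the whole episode.
\end{algorithmic}
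\end{algorithm}

\textbf{Refitting.} The \emph{scaled disagreement} of a model $g$ is
\[
\Delta_g=\frac{g-\hat g}{\max\{1,\|g-\hat g\|_o/r\}},\qquad \K=\{\Delta_g:g\in\G\}.
\]
The scaling discounts models that differ from $\hat g$ on the offline inputs. Let $\ell(e)=\sum_{j=1}^{M}\ip{u_j}{e(x_j)}$ be a linear functional, and put $w=r/(4M)$. For each $\theta\in\{r,2r,4r,\dots\}\cap(0,1]$, the routine $\textsc{Refit}(\ell)$ makes the least-squares call
\begin{equation}\label{eq:refit}
g_\theta\in\arg\min_{g\in\G}\ \frac{\theta}{r^2}\|g-\hat g\|_o^2+w\sum_{j=1}^M\Big\|g(x_j)-\hat g(x_j)-\frac{u_j}{2w}\Big\|^2 .
\end{equation}
It returns the maximizer of $\ell$ among the $\Delta_{g_\theta}$ and $\Delta_{\hat g}=0$. The synthetic points in \eqref{eq:refit} have small weights and very large labels.

\textbf{Random probe and penalty.} Given $\pi$, draw $x_1,\dots,x_m$ independently from $d^\pi_{\hat g}$. Call \textsc{Refit} $J$ times on these inputs, each time with fresh independent vectors $u_j\sim\mathcal N(0,I/(\gamma m))$. Let $\Delta$ be the output with the largest $\sum_j\|\Delta(x_j)\|^2$. The IL penalty is
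\begin{equation}\label{eq:bil}
b(x)=\frac{\kappa\sqrt\Gamma}{2}\Big(\omega+\frac{\|\Delta(x)\|^2}{\omega}\Big).
\end{equation}

\subsection{Specialization to offline RL}

When the cost is known, we also know which model errors matter to first order. The \emph{value probe} simulates $m$ episodes of $\pi$ in $\hat g$. Let episode $j$ have inputs $x_{j,h}$, noises $\epsilon_{j,h}$ and total cost $R_j$. The probe returns $\Delta'=\textsc{Refit}(\ell)$ for
\[
\ell(e)=\frac{1}{mH^{3/2}}\sum_{j=1}^mR_j\sum_{h=1}^H\ip{\epsilon_{j,h}}{e(x_{j,h})}.
\]
The output $\Delta$ of the random probe is then needed only for the second-order remainder:
\begin{equation}\label{eq:brl}
b(x)=13\kappa\Big(\omega+\frac{\|\Delta'(x)\|^2}{\omega}\Big)+\frac{\kappa^2\Gamma}{2}\big(\omega^2+\|\Delta(x)\|^2\big).
\end{equation}

\section{Analysis}

\paragraph{General results.} Call a penalty $b$ \emph{valid for $\pi$} if $V^\pi_{\gs,c}\le V^\pi_{\hat g,c+b}$. This single inequality replaces pointwise calibration. The proofs for this section are in Appendices~\ref{app:pen} and~\ref{app:upper}. The symbol $\lesssim$ hides only universal constants.

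\begin{theorem}[Bound for valid penalties]\label{thm:general}
Suppose Assumption~\ref{as:real} holds and $C^{\pi_e}\le C$. With probability at least $1-1.1\delta$ the following holds. If each $b_t$ is valid for $\pi_t$, then $V^{\hat\pi}_{\gs,c}-V^{\pi_e}_{\gs,c}\le\Err_o+\Err_e$, where
\[
\Err_o=2H\kappa\omega+\max_tV^{\pi_e}_{\hat g,b_t},\qquad \Err_e=2H\sqrt{\frac{\log(2|\F|/\delta)}{2n_e}}.
\]
In RL the same holds with $\Err_e=0$, simultaneously for all policies $\pi_e$ with $C^{\pi_e}\le C$.
\end{theorem}

The term $\Err_e$ is the same as in \cite{milo}. It is linear in $H$ and does not involve the model class.

\subsection{Analysis: Imitation learning}

\begin{theorem}[Error for IL]\label{thm:il}
Suppose Assumption~\ref{as:real} holds and $C^{\pi_e}\le C$. With probability at least $1-2\delta$, Algorithm~\ref{alg:main} with penalty \eqref{eq:bil} satisfies
\[
V^{\hat\pi}_{\gs,c}-V^{\pi_e}_{\gs,c}\le\Err_o+\Err_e,\qquad \Err_o\lesssim\frac{H^2}{\zeta^2}\,d\,\sqrt{\frac{C}{\gamma n_o}}.
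\]
For some $P=\mathrm{poly}(n_o,H,d,C,1/\zeta,\log|\A|)$, it takes at most $P$ planning steps and makes at most $e^{3\gamma}P$ least-squares calls, each on at most $P$ points.
\end{theorem}

The idea is as follows. The correlation of a fixed function with Gaussian labels is a centered Gaussian whose scale is the norm of that function. In about $e^{3\gamma}$ trials, the true error $\gs-\hat g$ reaches $\sqrt\gamma$ standard deviations. \textsc{Refit} then returns an element of $\K$ with comparable correlation. No element of $\K$ exceeds $O(\sqrt d)$ standard deviations, so the returned element has at least a $\sqrt{\gamma/d}$ fraction of the true error's norm, up to a constant. On the other hand, partial coverage makes every element of $\K$ small under the expert.

Taking $\gamma=1$ gives a polynomial number of calls. Taking $\gamma=d$ gives the rate $\sqrt{Cd/n_o}$ of unrestricted search.

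\subsection{Analysis: Offline RL}

\begin{theorem}[Error for RL]\label{thm:rl}
Suppose Assumption~\ref{as:real} holds and $c$ is known. With probability at least $1-2\delta$, Algorithm~\ref{alg:main} with penalty \eqref{eq:brl} satisfies, for all $\pi$ with $C^\pi\le C$,
\[
V^{\hat\pi}_{\gs,c}-V^{\pi}_{\gs,c}\lesssim\frac{H^2}{\zeta^2}\sqrt{\frac{Cd}{n_o}}+\frac{H^3}{\zeta^4}\cdot\frac{Cd^2}{\gamma n_o}.
\]
The computational bounds are those of Theorem~\ref{thm:il}.
\end{theorem}

For large $n_o$, polynomially many regressions therefore match unrestricted search in their dependence on $C$, $d$ and $n_o$.

\section{Lower Bounds}

In Theorems~\ref{thm:lower} and~\ref{thm:bounded}, the learner knows the state and action spaces, $\Psi$, the initial distribution and $\F$. It learns about $\G$ only through the oracle, which reveals the whole function it returns. An instance includes the oracle's rule for breaking ties. The hard instances have $H\le3$, $|\A|\le3$, scalar outcomes and $\zeta=1$. In all of them $\pi_e$ is optimal and $\rho$ is the occupancy distribution of a behavior policy. The proofs are in Appendix~\ref{app:lower}.

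\subsection{The rates are optimal}

\begin{theorem}[Convex-loss oracles]\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $C,d,q\ge2$, $n_o\ge1$ and $\iota=\log(n_o+d)$, and suppose $\log q\le c_0d/\iota$. Consider any learner that makes at most $q$ convex-loss calls.
\begin{enumerate}
\item[(a)] \emph{IL.} If $n_e\le n_o/C$, there is an instance with $\log|\G|\le d$, $\log|\F|\lesssim\iota\log q$ and $d^{\pi_e}_{\gs}\le C\rho$ on which
\[
\E\big[V^{\hat\pi}_{\gs,c}\big]-V^{\pi_e}_{\gs,c}\ge c_0\min\Big\{1,\ \frac d\iota\sqrt{\frac{C}{n_o\log q}}\Big\}.
\]
\item[(b)] \emph{RL.} There is an instance with known cost, $\log|\G|\le d$ and $d^{\pi_e}_{\gs}\le C\rho$ on which
\[
\E\big[V^{\hat\pi}_{\gs,c}\big]-V^{\pi_e}_{\gs,c}\ge c_0\min\Big\{1,\ \sqrt{\frac{Cd}{n_o}}+\frac{Cd^2}{\iota^2n_o\log q}\Big\}.
\]
\end{enumerate}
\end{theorem}

The true model is small on covered actions and large, with random signs, on uncovered ones. It is hidden among $e^{\tilde\Theta(d)}$ decoys that say nothing about which actions are covered. Apart from a few spikes, the decoys are smaller than the true model by a factor of about $\sqrt{d/\log q}$. There are so many of them that, with high probability, one fits any given query at least as well as the truth.

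\begin{remark}[Tightness]
For $q\ge e^6P^2$ in the range of Theorem~\ref{thm:lower}, take $\gamma=(\log q)/6$ and $\delta=1/(2n_o)$ in Theorems~\ref{thm:il} and~\ref{thm:rl}. At fixed $H$ and $\zeta$, the upper and lower bounds then agree within a factor $\iota$ for IL and $\iota^2$ for RL. In part (a) with $n_e=\lfloor n_o/C\rfloor\ge1$ we have $\Err_e\lesssim\sqrt{Cd/n_o}$, so the gap is not caused by a shortage of demonstrations. At constant accuracy, polynomially many calls require $\tilde\Theta(Cd^2)$ offline samples, while unrestricted search needs $O(Cd)$.
\end{remark}

\subsection{Weaker primitives do not suffice}

\begin{theorem}[Moderate labels and likelihood oracles]\label{thm:bounded}
Let $Y\ge1$ and $q\ge2$. Suppose a learner makes at most $q$ calls, each of one of two kinds:
\begin{enumerate}
\item[(i)] weighted least squares with labels in $[-Y,Y]$;
\item[(ii)] maximum likelihood over the transition kernels induced by $\G$, on any nonnegatively weighted list of possible transitions $(s,a,s')$.
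\end{enumerate}
For all $n_o$ and $n_e$, there is a finite-state instance with known cost, $\rho=d^{\pi_e}_{\gs}$ and
\[
\log|\G|\lesssim Y^2\log q\,\log(n_o+n_e+Yq)
\]
on which the expected suboptimality is at least $1/20$.
\end{theorem}

Real outcomes are $O(\sqrt{\log n_o})$ with high probability. Hence no polynomial amount of resampling or reweighting gives a general guarantee, and large labels such as those in \eqref{eq:refit} are necessary. Case (ii) shows that the guarantee of \cite{cppo} for arbitrary classes of kernels cannot be obtained from polynomially many likelihood calls. This is consistent with our upper bounds, because the kernels in this instance retain only the sign of the outcome.

The last result involves no oracle. Let $H=2$ and $\A=\{0,1\}$, let the cost be known, and let the learner sample initial states $s\in\{0,1\}^p$. At the first step, the model is a single neuron:
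\begin{equation}\label{eq:neuron}
g_w(s,a)=a\cdot\max\{0,\ip{w}{(s,1)}\},\qquad\|w\|_1\le1.
\end{equation}
Take $\zeta=1$, and let the next state be $(a,\sign y)$. The transition is a generalized linear model with a monotone Lipschitz link. It can be learned in polynomial time under every input distribution \cite{glm}, and planning is immediate. So the problem is easy under global coverage.

\begin{theorem}[Hardness for one neuron]\label{thm:relu}
Suppose a learner for \eqref{eq:neuron} achieves expected suboptimality at most $\varepsilon$ relative to $\pi_e$ whenever $\rho=d^{\pi_e}_{\gs}$, and that both the learner and its output policy run in time $\mathrm{poly}(p,1/\varepsilon)$. Then intersections of polynomially many halfspaces with polynomially bounded integer weights are PAC learnable in polynomial time.
\end{theorem}

These intersections include all polynomial-size CNF formulas. Klivans and Sherstov \cite{ks} proved that learning them in polynomial time would solve the $\tilde O(p^{1.5})$-unique shortest vector problem in polynomial time.

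\section{Conclusion}

Regression and planning suffice for offline imitation and RL under partial coverage with an arbitrary finite model class. The price is a quadratic dependence on the complexity of the class, and no reduction to convex losses avoids it.

The results have limits. We assume bounded models, Gaussian noise, exact oracles and planning in the fitted model, and we do not claim that the powers of $H$ and $\zeta$ are optimal. The oracle lower bounds use a map $\Psi$ that keeps the initial context in the state. They do not cover learners that are given the behavior policy, a class containing the expert, or a nonconvex primitive such as exact maximization of disagreement.

\appendix

\section{Penalty Designs}\label{app:pen}

Every $\Delta\in\K$ has $\|\Delta(x)\|\le2$. Hence $0\le f_t+b_t\le B$ for either penalty, where
\[
B=1+13\kappa\sqrt\Gamma(\omega+4/\omega)+\kappa^2\Gamma(\omega^2+4)/2 .
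\]
For a sufficiently large universal constant $c_1$, set
\[
T=\Big\lceil\frac{B^2H^2\log|\A|}{r^2}\Big\rceil,\quad \eta=\frac{1}{HB}\sqrt{\frac{8\log|\A|}{T}},\quad m=\Big\lceil\frac{c_1}{r^2}\log\frac{8|\G|T}{\delta}\Big\rceil,\quad J=\Big\lceil2e^{3\gamma}\log\frac{4T}\delta\Big\rceil .
\]
Each use of \textsc{Refit} makes $O(\log(2n_o))$ calls. This gives the computational claims of Theorems~\ref{thm:il} and~\ref{thm:rl}.

Write $\Ds=\gs-\hat g$, and write $\|\cdot\|_\pi$ for the norm under the \emph{simulated} distribution $d^\pi_{\hat g}$. Let $P^\pi_g$ be the law of $(x_1,y_1,\dots,x_H,y_H)$. The chain rule gives
\begin{equation}\label{eq:kl}
\KL(P^\pi_g\,\|\,P^\pi_{g'})=\tfrac12\kappa^2\|g-g'\|^2_{d^\pi_g}.
\end{equation}
By Pinsker's inequality, for every cost $f$ with values in $[0,1]$,
\begin{equation}\label{eq:sim}
|V^\pi_{\gs,f}-V^\pi_{\hat g,f}|\le\tfrac12H\kappa\|\Ds\|_\pi .
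\end{equation}

\subsection{The fitted model and refitting}

\begin{lemma}\label{lem:fit}
There is an event $\mathcal E$, determined by $\mathcal D_o$ and of probability at least $1-\delta/10$, on which:
\begin{enumerate}
\item[(a)] $\|\Ds\|_o\le r$, and hence $\Ds\in\K$;
\item[(b)] $\|\Delta\|_\pi\le\omega$ for every $\Delta\in\K$ and every $\pi$ with $C^\pi\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the offline inputs. By a Gaussian tail bound, except with probability $|\G|e^{-d}=\delta/20$, every $g\in\G$ satisfies
\[
\textstyle\sum_i\ip{\epsilon_i}{(g-\gs)(x_i)}\le\sqrt{2dn_o}\,\|g-\gs\|_o .
\]
Optimality of $\hat g$ gives $n_o\|\Ds\|_o^2\le2\zeta\sum_i\ip{\epsilon_i}{(\hat g-\gs)(x_i)}$. Together these prove (a).

Fix $g,g'\in\G$ and let $Z=\|(g-g')(x)\|^2\in[0,4]$ for $x\sim\rho$, with sample mean $\bar Z$. The lower-tail inequality for nonnegative variables gives, except with probability $e^{-2d}$,
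\[
\E Z\le\bar Z+\sqrt{4d\,\E Z^2/n_o}\le\bar Z+\sqrt{2r^2\,\E Z}\le\bar Z+\tfrac12\E Z+r^2 .
\]
So, except with probability $|\G|^2e^{-2d}\le\delta/20$, all pairs satisfy $\|g-g'\|_\rho^2\le2\|g-g'\|_o^2+2r^2$. After scaling, every $\Delta\in\K$ has $\|\Delta\|^2_\rho\le4r^2$, and therefore $\|\Delta\|^2_{d^\pi_{\gs}}\le4Cr^2$.

It remains to pass to the simulated distribution. Let $p$ and $\hat p$ be densities of $P^\pi_{\gs}$ and $P^\pi_{\hat g}$. We have $\hat p\le2p+2(\sqrt p-\sqrt{\hat p})^2$ and $\int(\sqrt p-\sqrt{\hat p})^2\le\KL(p\|\hat p)$. Integrating $H^{-1}\sum_h\|\Delta(x_h)\|^2\in[0,4]$ and using \eqref{eq:kl},
\[
\|\Delta\|_\pi^2\le2\|\Delta\|^2_{d^\pi_{\gs}}+4\kappa^2\|\Ds\|^2_{d^\pi_{\gs}}\le8Cr^2+16\kappa^2Cr^2\le\omega^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:refit}
On $\mathcal E$, the output $\Delta\in\K$ of $\textsc{Refit}(\ell)$ satisfies $\min\{\ell(\Ds),3\}\le6\ell(\Delta)+3r$.
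\end{lemma}

\begin{proof}
Let $v=\min\{\ell(\Ds),3\}$. Since $\ell(\Delta)\ge0$, we may assume $v\ge3r$. Then the grid contains a $\theta$ with $v/6<\theta\le v/3$. Up to an additive constant, the objective \eqref{eq:refit} at $g=\hat g+e$ is
\[
\textstyle(\theta/r^2)\|e\|_o^2+w\sum_j\|e(x_j)\|^2-\ell(e).
\]
The middle term lies in $[0,r]$. At $e=\Ds$ the objective is at most $\theta+r-3\theta\le-\theta$. Hence $e=g_\theta-\hat g$ satisfies
\[
\ell(e)\ge\theta\big(1+\|e\|_o^2/r^2\big)\ge\theta\max\{1,\|e\|_o/r\}.
\]
Thus $\ell(\Delta)\ge\ell(\Delta_{g_\theta})\ge\theta>v/6$.
\end{proof}

In the next two lemmas we condition on a dataset in $\mathcal E$ and on the policy $\pi$. Then $\K$ is a fixed set of at most $|\G|$ functions, and the probes use fresh randomness.

\subsection{The random probe}

\begin{lemma}\label{lem:random}
With probability at least $1-\delta/(2T)$, the output of the random probe satisfies
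\[
\|\Ds\|_\pi^2\le\Gamma\big(\|\Delta\|_\pi^2+r^2\big).
\]
In that case the penalty \eqref{eq:bil} is valid for $\pi$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_m$ be the empirical norm on the probe inputs. By Bernstein's inequality and the choice of $m$, except with probability $\delta/(4T)$, all $e\in\K$ satisfy
\begin{equation}\label{eq:norms}
\|e\|_m^2\le2\|e\|_\pi^2+r^2,\qquad\|e\|_\pi^2\le2\|e\|_m^2+r^2 .
\end{equation}
Fix such inputs. In one trial, $\ell(e)\sim\mathcal N(0,\|e\|_m^2/\gamma)$ for each $e$. A standard Gaussian exceeds $\sqrt\gamma\ge1$ with probability at least $e^{-3\gamma}$. So $\ell(\Ds)\ge\|\Ds\|_m$ with at least this probability. Also, $\ell(e)\le\sqrt{8d/\gamma}\,\|e\|_m$ for all $e\in\K$, except with probability $|\G|e^{-4d}\le e^{-3\gamma}/2$.

By the choice of $J$, except with probability $\delta/(4T)$, both events occur in some trial. Since $\|\Ds\|_m\le2$, Lemma~\ref{lem:refit} shows that the output $e$ of that trial satisfies
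\[
\|\Ds\|_m\le6\sqrt{8d/\gamma}\,\|e\|_m+3r\le6\sqrt{8d/\gamma}\,\|\Delta\|_m+3r .
\]
Squaring and using \eqref{eq:norms} twice gives
\[
\|\Ds\|^2_\pi\le1152(d/\gamma)\big(2\|\Delta\|_\pi^2+r^2\big)+37r^2\le\Gamma\big(\|\Delta\|_\pi^2+r^2\big).
\]
Since $r\le\omega$, it follows that $\|\Ds\|_\pi\le\sqrt\Gamma(\omega+\|\Delta\|_\pi^2/\omega)$. By \eqref{eq:sim}, $V^\pi_{\gs,c}-V^\pi_{\hat g,c}\le V^\pi_{\hat g,b}$.
\end{proof}

\subsection{The value probe}

\begin{lemma}\label{lem:value}
With probability at least $1-3\delta/(4T)$, the penalty \eqref{eq:brl} is valid for $\pi$.
\end{lemma}

\begin{proof}
All expectations are under $P^\pi_{\hat g}$. Let $R\in[0,H]$ be the total cost, and define
\[
S(e)=H^{-1/2}\textstyle\sum_h\ip{\epsilon_h}{e(x_h)},\qquad\Lambda(e)=\E[(R/H)S(e)].
\]
The summands of $S(e)$ are martingale differences. Hence $\E S(e)^2=\|e\|^2_\pi$ and $|\Lambda(e)|\le\|e\|_\pi$.

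The likelihood ratio $W=dP^\pi_{\gs}/dP^\pi_{\hat g}$ satisfies
\[
\log W=\kappa S(\Ds)-\textstyle\sum_h\|\Ds(x_h)\|^2/(2\zeta^2)\le\kappa S(\Ds).
\]
The variable $W-1-\log W$ is nonnegative, and its mean is $\kappa^2\|\Ds\|^2_\pi/2$. Therefore
\begin{equation}\label{eq:second}
V^\pi_{\gs,c}-V^\pi_{\hat g,c}=\E[R\log W]+\E[R(W-1-\log W)]\le H\kappa\Lambda(\Ds)+\tfrac12H\kappa^2\|\Ds\|_\pi^2 .
\end{equation}

For $e\in\K$, the functional $\ell(e)$ of the value probe averages $m$ independent copies of $(R/H)S(e)$. This variable is bounded in absolute value by $|S(e)|$, and $S(e)$ is sub-Gaussian with variance proxy $4$. So, except with probability $\delta/(4T)$, we have $|\ell(e)-\Lambda(e)|\le r$ for all $e\in\K$. Since $\Lambda(\Ds)\le2$, this gives $\Lambda(\Ds)-r\le\min\{\ell(\Ds),3\}$. By Lemma~\ref{lem:refit},
\[
\Lambda(\Ds)\le6\ell(\Delta')+4r\le6\|\Delta'\|_\pi+10r\le13\big(\omega+\|\Delta'\|^2_\pi/\omega\big).
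\]
Insert this bound and Lemma~\ref{lem:random} into \eqref{eq:second}. The right side is then at most $V^\pi_{\hat g,b}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:general}, \ref{thm:il} and \ref{thm:rl}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Q_t=Q^{\pi_t}_{\hat g,f_t+b_t}\in[0,HB]$ and $Q_t(s,\pi)=\sum_a\pi(a|s)Q_t(s,a)$. At each state the policy update is the exponential weights algorithm, with regret at most $HB\sqrt{T\log|\A|/2}$. By the performance difference identity, for every $\pi$,
\begin{equation}\label{eq:regret}
\frac1T\sum_t\big(V^{\pi_t}_{\hat g,f_t+b_t}-V^{\pi}_{\hat g,f_t+b_t}\big)=\frac HT\,\E_{s\sim d^\pi_{\hat g}}\sum_t\big(Q_t(s,\pi_t)-Q_t(s,\pi)\big)\le Hr .
\end{equation}

By Hoeffding's inequality, except with probability $\delta$, all $f\in\F$ satisfy $|\hat V_e(f)-V^{\pi_e}_{\gs,f}|\le\Err_e/2$. Work on this event and on $\mathcal E$. Validity of $b_t$ and the choice of $f_t$ give
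\begin{align*}
V^{\pi_t}_{\gs,c}-V^{\pi_e}_{\gs,c}&\le V^{\pi_t}_{\hat g,c+b_t}-\hat V_e(c)+\tfrac12\Err_e\\
&\le V^{\pi_t}_{\hat g,f_t+b_t}-\hat V_e(f_t)+\tfrac12\Err_e\le V^{\pi_t}_{\hat g,f_t+b_t}-V^{\pi_e}_{\gs,f_t}+\Err_e .
\end{align*}
In RL the resulting inequality holds with $\Err_e=0$, since $f_t=c$. Average over $t$ and apply \eqref{eq:regret} with $\pi=\pi_e$:
\[
V^{\hat\pi}_{\gs,c}-V^{\pi_e}_{\gs,c}\le\frac1T\sum_t\big(V^{\pi_e}_{\hat g,f_t}-V^{\pi_e}_{\gs,f_t}+V^{\pi_e}_{\hat g,b_t}\big)+Hr+\Err_e .
\]
By \eqref{eq:sim} and Lemma~\ref{lem:fit}, $V^{\pi_e}_{\hat g,f_t}-V^{\pi_e}_{\gs,f_t}\le H\kappa\omega/2$. Finally, $r\le\kappa\omega$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:il} and~\ref{thm:rl}]
On $\mathcal E$, Lemmas~\ref{lem:random} and~\ref{lem:value} show that all $T$ penalties are valid, except with probability $3\delta/4$. The total failure probability is below $2\delta$. The probe outputs lie in $\K$, so Lemma~\ref{lem:fit}(b) gives, for every $\pi$ with $C^\pi\le C$,
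\[
V^\pi_{\hat g,b_t}\le H\kappa\omega\sqrt\Gamma\ \text{ for \eqref{eq:bil}},\qquad V^\pi_{\hat g,b_t}\le26H\kappa\omega+H\Gamma(\kappa\omega)^2\ \text{ for \eqref{eq:brl}}.
\]
Apply Theorem~\ref{thm:general} with $\kappa\omega=(H/\zeta^2)\sqrt{192\,Cd/n_o}$ and $\Gamma=2304\,d/\gamma$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $\Phi$ be the standard normal distribution function. We use $v/3\le\Phi(v)-1/2\le0.4v$ for $v\in[0,1]$, and we set $\sign0=1$.

\subsection{The common construction}

\textbf{The MDP.} The initial state is a uniform context $i\in[N]$, where $N\ge10(n_o+n_e)$. The first action is $a\in\{-1,+1,\circ\}$, and later actions have no effect. The second state is $(i,a,\sign y_1)$ and the third is $(i,a,\sign y_1,\sign y_2)$.

A model is a function $g$ on $U=[N]\times\{\pm1\}$. If $a\ne\circ$, both $y_1$ and $y_2$ have mean $g(i,a)$. All other outcomes have mean zero. Every oracle query therefore minimizes $\mathrm{Loss}(g)=\sum_{u\in U}\ell_u(g(u))$ for some functions $\ell_u$.

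Given $\mu,v,z\in\{\pm1\}^N$ and amplitudes $0<\alpha\le1$ and $0\le\beta\le\alpha/4$, the true model is
\[
\gs(i,\mu_i)=\beta v_i,\qquad \gs(i,-\mu_i)=\alpha z_i .
\]
We call $(i,\mu_i)$ \emph{covered} and $(i,-\mu_i)$ \emph{uncovered}. The expert plays $\mu_i$. The behavior policy plays $\mu_i$ with probability $1/C$ and $\circ$ otherwise. Both play the same fixed action afterwards, so $d^{\pi_e}_{\gs}\le C\rho$. The vectors $\mu,v,z$ are independent, and $\mu$ and $v$ are uniform.

Cost is charged only at the third step, and it equals $1$ if $a=\circ$. Otherwise it is
\[
f_z=\mathbf 1\{\sign y_1=z_i\}\quad\text{(IL cost)},\qquad\mathbf 1\{\sign y_1=\sign y_2\}\quad\text{(RL cost)}.
\]
The conditional means are $\Phi(z_i\gs(i,a))$ and $\frac12+2(\Phi(\gs(i,a))-\frac12)^2$. So the expert is optimal, and any other first action loses at least
\begin{equation}\label{eq:loss}
\alpha/3-\alpha/10\ge\alpha/5\quad\text{(IL)},\qquad2(\alpha^2/9-\alpha^2/100)\ge\alpha^2/5\quad\text{(RL)}.
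\end{equation}
We give the learner $n_o$ complete behavior episodes and $n_e$ complete expert episodes, with outcomes and without costs. This only helps it.

\textbf{The decoy run.} The class is $\G=\G_0\cup\{\gs\}$, where the set $\G_0$ of \emph{decoys} does not depend on $(\mu,v,z)$. Whenever a decoy minimizes the loss over $\G$, the oracle returns the first such decoy in a fixed order.

In the \emph{decoy run}, the learner has the same data and random bits, but each query is answered by the first minimizer over $\G_0$. The queries and output of this run depend only on the data and the random bits. Call a query \emph{revealing} if $\gs$ has strictly smaller loss than every decoy. If no query of the decoy run is revealing, the two runs coincide.

A fresh context is absent from the data with probability at least $0.9$. On such a context, the output of the decoy run plays $\mu_i$ with probability at most $1/2$. We conclude:
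\begin{quote}
$(*)$ If the decoy run makes a revealing query with probability at most $0.1$, then the actual output differs from the expert in its first action with probability at least $0.35$.
\end{quote}
The probabilities include the draw of $(\mu,v,z)$, so the resulting lower bound holds for some fixed instance.

\subsection{Proof of Theorem \ref{thm:lower}}

For part (b), take $n_e=0$. Let $N$ be the least power of two that is at least $10(n_o+n_e)+d$. For a small universal $c_2>0$, set
\[
L=\lceil\log(80q)\rceil,\quad k=\Big\lfloor\frac{d}{5\log(2N)}\Big\rfloor,\quad\alpha=\min\Big\{1,\ c_2k\sqrt{\frac{C}{Ln_o}}\Big\},\quad\beta=40\alpha\sqrt{\frac Lk}.
\]
Since $\log(2N)\lesssim\iota$ and $\log q\le c_0d/\iota$, a small enough $c_0$ ensures $k\gtrsim d/\iota$ and $k\ge25600L$. In particular, $\beta\le\alpha/4$.

We use the sign families of Lemma~\ref{lem:signs}. Draw $z$ uniformly from $\mathcal H_{N,L}$. In IL let $\F=\{f_{z'}:z'\in\mathcal H_{N,L}\}$, so that $\log|\F|\le2L\log N$. Index the coordinates of $\mathcal H_{2N,k}$ by $U$. Let $\G_0$ consist of all $g:U\to\{\pm\alpha,\pm\beta\}$ that agree with $\beta h$ outside at most $k$ points, for some $h\in\mathcal H_{2N,k}$. Then
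\[
|\G|\le1+(2N)^{2k}(8N)^k\le(2N)^{5k}\le e^d .
\]

\paragraph{Step 1: the data say little about the signs.}
Condition on $\mu$, the data and the learner's random bits. The vector $z$ keeps its prior law and is independent of $v$. The $v_i$ are independent with means $\bar v_i=\tanh(\beta S_i)$, where $S_i$ is the sum of the $N_i$ observed outcomes at $(i,\mu_i)$.

We bound $\bar v$ before conditioning. Given $N_i$, put $\lambda=\beta^2N_i$. Then $\E[\bar v_i^2\mid N_i]\le\min\{1,\lambda+\lambda^2\}\le2\lambda$. Also $\E\sum_iN_i=2(n_o/C+n_e)\le4n_o/C$. Hence
\[
\E\|\bar v\|^2\le8\beta^2n_o/C\le12800\,c_2^2\,k .
\]
For small $c_2$, Markov's inequality gives $\|\bar v\|\le\sqrt k/5$, except with probability $1/20$. Assume this from now on.

Let $\sigma_u=\sign\gs(u)$. For any fixed $t\in\R^U$, Hoeffding's inequality and Lemma~\ref{lem:signs}(a) give, except with conditional probability $2e^{-L}$,
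\begin{equation}\label{eq:conc}
\sum_{u\text{ covered}}t_u\sigma_u\le\big(\sqrt k/5+\sqrt{2L}\big)\|t\|,\qquad\sum_{u\text{ uncovered}}t_u\sigma_u\le\sqrt{eL}\,\|t\| .
\end{equation}

\paragraph{Step 2: a fixed query is rarely revealing.}
Each query of the decoy run is fixed under our conditioning. Let $\xi\mapsto c_u-t_u\xi$ be the line that meets $\ell_u$ at $\pm\beta$. By convexity,
\begin{equation}\label{eq:chord}
\ell_u(\xi)\ge c_u-t_u\xi\ \text{ for }|\xi|\ge\beta,\quad\text{with equality at }\xi=\pm\beta .
\end{equation}
Let $I$ contain the $k$ points with the largest $|t_u|$. Put $\theta=\min_{u\in I}|t_u|$ and $R^2=\sum_{u\notin I}t_u^2$.

Apply \eqref{eq:conc} to the restriction of $t$ to $U\setminus I$ and to the restriction of $\sign t$ to $I$. Since $\sqrt2+\sqrt e\le4$, except with probability $4e^{-L}$ we have
\begin{align}
\sum_{u\notin I}t_u\gs(u)&\le\big(\beta\sqrt k/5+4\alpha\sqrt L\big)R=0.3\,\beta\sqrt k\,R,\label{eq:tail}\\
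\sum_{u\in I}\sigma_u\sign t_u&\le\big(\sqrt k/5+4\sqrt L\big)\sqrt k\le k/2 .\notag
\end{align}
By the second inequality, the set $I'=\{u\in I:\sigma_u\ne\sign t_u\}$ has at least $k/4$ points.

Let $h$ be given by Lemma~\ref{lem:signs}(b) for the vector $t$. Define a decoy by
\[
g(u)=\begin{cases}\beta\sign t_u,&u\in I',\\ \gs(u),&u\in I\setminus I',\\ \beta h_u,&u\notin I.\end{cases}
\]
By \eqref{eq:chord}, each $u\in I'$ has $\ell_u(\gs(u))-\ell_u(g(u))\ge2\beta|t_u|\ge2\beta\theta$. Using \eqref{eq:chord} outside $I$, and then \eqref{eq:tail},
\begin{align*}
\mathrm{Loss}(\gs)-\mathrm{Loss}(g)&\ge\frac{\beta k\theta}{2}+\beta\sum_{u\notin I}t_uh_u-\sum_{u\notin I}t_u\gs(u)\\
&\ge\frac{\beta k\theta}2+\frac\beta2\big(\sqrt{k/e}\,R-k\theta\big)-0.3\,\beta\sqrt k\,R\ \ge\ 0,
\end{align*}
because $1/(2\sqrt e)>0.3$. So the query is not revealing.

\paragraph{Step 3: conclusion.}
The decoy run makes a revealing query with probability at most $1/20+4qe^{-L}\le0.1$. By $(*)$ and \eqref{eq:loss}, the expected suboptimality is at least $0.07\alpha$ in IL and $0.07\alpha^2$ in RL. This proves (a) and the second term of (b).

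The first term of (b) is the usual statistical bound. Take $j=\lfloor d\rfloor$ equally likely contexts and two actions. Action $0$ has outcome mean zero. Action $1$ has mean $\pm\alpha'$, with an independent uniform sign in each context, so $|\G|=2^j$. The cost, charged at the second step, is $\mathbf 1\{y_1>0\}$. The behavior policy plays action $1$ with probability $1/C$, which covers the optimal policy because $C\ge2$.

Let $\alpha'=\min\{1,\sqrt{Cj/(4n_o)}\}$. Two models that differ in one sign give data laws with KL divergence at most $2\alpha'^2n_o/(Cj)\le1/2$, and hence total variation at most $1/2$. So in each context the learner errs with probability at least $1/4$, and an error costs at least $\alpha'/3$. Choosing the harder of the two instances proves (b). \qed

\subsection{Proof of Theorem \ref{thm:bounded}}

Use the common construction with the RL cost, $C=1$, $\alpha=1$, $\beta=0$ and a uniform $z$. Set $L=\lceil\log(80q)\rceil$, $k=\lceil18Y^2L\rceil$ and $N=10(n_o+n_e)+k$. Let $\G_0$ consist of all $g:U\to\{0,\pm1\}$ with at most $k$ nonzero values. Then $|\G_0|\le(4N+1)^k$, which gives the stated size.

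For each allowed query we can write
\[
\ell_u(\pm1)-\ell_u(0)=p_u\pm t_u,\qquad p_u\ge0,\quad|t_u|\le3Yp_u .
\]
Indeed, a squared loss with label $y$ has $p=1$ and $|t|=2|y|$. The log loss of one sign has
\[
p=-\tfrac12\log\big(4\Phi(1)\Phi(-1)\big)>0.31,\qquad|t|=\tfrac12\log\big(\Phi(1)/\Phi(-1)\big)<0.84 .
\]
Nonnegative combinations preserve the property.

Condition on $\mu$, the data and the random bits. The vector $z$ remains uniform, and we write $z_u=\gs(u)$ for uncovered $u$. Fix a query of the decoy run. Let $I$ contain the $k$ uncovered points with the largest $p_u$, and let $I''$ contain the other uncovered points. Put $\theta=\min_{u\in I}p_u$ and $S=\sum_{u\in I''}p_u$.

Let the decoy $g$ equal $z_u$ at those $u\in I$ with $p_u+t_uz_u<0$, and zero elsewhere. Then
\[
\mathrm{Loss}(\gs)-\mathrm{Loss}(g)=\sum_{u\in I}\max\{0,p_u+t_uz_u\}+\sum_{u\in I''}(p_u+t_uz_u).
\]
Except with probability $e^{-k/8}\le e^{-L}$, at least $k/4$ points of $I$ have $t_uz_u\ge0$. The first sum is then at least $k\theta/4$. Next, $\sum_{u\in I''}t_u^2\le9Y^2\theta S$. By Hoeffding's inequality, except with probability $e^{-L}$, the second sum is at least
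\[
S-3Y\sqrt{2L\theta S}\ge-\tfrac92Y^2L\theta\ge-k\theta/4 .
\]
So the decoy run makes a revealing query with probability at most $2qe^{-L}\le0.1$. By $(*)$ and \eqref{eq:loss}, the expected suboptimality is at least $0.07$. \qed

\subsection{Proof of Theorem \ref{thm:relu}}

Let the target concept be $\varphi(s)=\prod_{j=1}^M\mathbf 1\{\ip{w_j}{(s,1)}\le0\}$, with integer vectors $w_j$ and $\|w_j\|_1\le W$. Use the example distribution as the initial distribution, and put $\tau=1/(6MW)$. At the second step, charge $1/2+\tau$ if the first action was $0$, and $\mathbf 1\{y_1>0\}$ if it was $1$. The expert and the behavior policy both play $\varphi(s)$. Second-step outcomes have mean zero.

Consider the $M$ instances with true models $g_{w_j/W}$. Each of these models vanishes on every input that the expert visits. So the data have the same law in all instances, and they can be generated from labeled examples and independent noise.

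Let $\hat\pi(1|s)$ be the probability that the output plays action $1$. If $\varphi(s)=1$, playing $0$ loses $\tau$ in every instance. If $\varphi(s)=0$, action $1$ has expected cost at least $1/2$ in every instance. In at least one instance its expected cost is at least $\Phi(1/W)\ge1/2+1/(3W)$. On average over $j$, it therefore loses at least $1/(3MW)-\tau=\tau$. Hence
\[
\frac1M\sum_{j=1}^M\big(V^{\hat\pi}_{g_{w_j/W},c}-V^{\pi_e}_{g_{w_j/W},c}\big)\ge\tau\,\E_s\big|\hat\pi(1|s)-\varphi(s)\big| .
\]
Run the learner with $\varepsilon=\tau\varepsilon'\delta'$, and fix the random bits of its output policy at random. The resulting classifier has expected error at most $\varepsilon'\delta'$. By Markov's inequality, its error is at most $\varepsilon'$ with probability at least $1-\delta'$. The running time is polynomial in $p,M,W,1/\varepsilon'$ and $1/\delta'$. \qed

\section{Auxiliary Lemma}

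\begin{lemma}[Small sign families]\label{lem:signs}
Let $N$ be a power of two and $2\le2k\le N$. There is a multiset $\mathcal H_{N,k}$ of $N^{2k}$ vectors in $\{\pm1\}^N$ with the following properties for every $t\in\R^N$.
\begin{enumerate}
\item[(a)] If $h$ is uniform on $\mathcal H_{N,k}$, then $\Pr\big(\ip th>\sqrt{ek}\,\|t\|\big)\le e^{-k}$.
\item[(b)] Let $I$ index the $k$ largest $|t_u|$, let $\theta=\min_{u\in I}|t_u|$, and let $R^2=\sum_{u\notin I}t_u^2$. Some $h\in\mathcal H_{N,k}$ satisfies $\sum_{u\notin I}t_uh_u\ge\frac12\big(\sqrt{k/e}\,R-k\theta\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard construction of limited independence. Identify $[N]$ with the field of $N$ elements, and fix a nonzero $\mathbb F_2$-linear map $\chi$ from it to $\mathbb F_2$. For each polynomial $\phi$ of degree less than $2k$, include the vector $h_u=(-1)^{\chi(\phi(u))}$. Any $2k$ coordinates of a uniform $h$ are independent uniform signs, and the family is closed under negation.

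(a) The $2k$-th moment of $\ip th$ is the same as for fully independent signs. It is thus at most $(2k-1)!!\,\|t\|^{2k}\le k^k\|t\|^{2k}$. Apply Markov's inequality.

(b) Let $t'$ equal $\theta$ on $I$ and $t$ elsewhere. All entries of $t'$ are at most $\theta$ in absolute value. So deleting any $k$ or fewer entries leaves squared norm at least $R^2$. Choosing $k$ distinct indices one at a time gives
\[
\sum_{|A|=k}\ \prod_{u\in A}t_u'^2\ge R^{2k}/k!\,.
\]
Every monomial in the expansion of $\ip{t'}{h}^{2k}$ has nonnegative mean. Keeping those in which $k$ indices each appear twice,
\[
\E\ip{t'}h^{2k}\ge\frac{(2k)!}{2^kk!}R^{2k}\ge k!\,R^{2k}\ge(k/e)^kR^{2k}.
\]
By closure under negation, some $h$ has $\ip{t'}h\ge\sqrt{k/e}\,R$. Hence $\max_h\sum_{u\notin I}t_uh_u\ge\sqrt{k/e}\,R-k\theta$. This maximum is also nonnegative, again by negation. Averaging the two bounds proves the claim.
\end{proof}

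\end{document}
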